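# Learning in games with curved action sets: when must the step-size be square-summable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual averaging is known to converge to a globally variationally stable equilibrium under any vanishing, non-summable step-size, provided that feedback is exact and the regularizers satisfy a "reciprocity" condition. We determine when this guarantee survives without that condition. For every compact convex action set and every regularizer, it holds if and only if the set is a polytope or the step-size is square-summable. In particular, lazy gradient ascent on a ball and matrix exponential weights can both fail to converge with exact gradients and step-size $1/\sqrt n$. We also exhibit a strictly monotone game on two discs, with quartic payoffs and a common Gaussian noise, in which self-play with step-size $n^{-\beta}$ converges with probability $1$ if $1/4<\beta\le1$, and with probability $0$ if $0<\beta\le 1/4$.

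## 1. Introduction

A player who learns by dual averaging (Nesterov, 2009) keeps a weighted sum of past payoff gradients and converts this score into an action by means of a regularizer. Mertikopoulos and Zhou (2019), henceforth MZ, proved two global convergence theorems for this process under variational stability. With exact gradients, any vanishing, non-summable step-size $\gamma_n$ will do (their Theorem 4.6). With noisy gradients, they also require $\sum\gamma_n^2<\infty$ (Theorem 4.7). They attribute the difference to the tails of the noise, and note that Gaussian errors allow $\gamma_n=n^{-\beta}$ for every $\beta\in(0,1]$ (Remark 4.3).

Both theorems assume *reciprocity*: the Fenchel coupling, which serves as the energy of the process, must be small whenever the players' actions are near the target. Without this hypothesis, a player could be almost at equilibrium while holding a large amount of energy in their score. This suggests the following question: *can energy that is hidden in the scores be released, again and again, so that play never settles?*

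### Summary of contributions

Our main result (Theorem 4.1) says exactly when this can happen. Fix one player's action set $\mathcal X$, an arbitrary regularizer on it, and a step-size. If $\mathcal X$ is not a polytope and $\sum\gamma_n^2=\infty$, this player belongs to a $C^\infty$ game with a globally stable equilibrium in which dual averaging has a non-convergent orbit under exact feedback. The other players in this game run ordinary gradient ascent on an interval. In all remaining cases, no such game exists. Square-summability is therefore needed for geometric reasons, even when there is no noise.

Our second result (Theorem 5.1) shows that the phenomenon also occurs, with probability $1$, in an elementary strictly monotone game with Gaussian noise. There we find the exact critical exponent, which is $\beta=1/4$.

### Related work

Reciprocity remains a standing assumption in later analyses, such as that of Hadikhanloo et al. (2021). Its link with polyhedrality has been noticed before. Hsieh et al. (2021) point out that, for the quadratic regularizer, it is only guaranteed on polytopes, and they modify their algorithm in order to weaken it. Pauwels (2024) proves that the corresponding Bregman condition forces the compact domain of a continuous Legendre function to be a polytope. These are the closest precedents. They show that a hypothesis of the convergence proof can fail; to our knowledge, it was not known that convergence itself can fail.

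Other non-convergence results concern different settings. Bolte and Pauwels (2022) use a specially constructed Legendre function, while Anagnostides et al. (2026) study constrained optimization without variational stability. On the positive side, Lotidis et al. (2025) show that sharp equilibria are locally attracting even with a constant step-size.

We borrow two ideas. The first is that a discretized rotation gains energy, as is familiar from zero-sum games (Bailey and Piliouras, 2018). The second is the winding of Brownian motion paired with its integral (McKean, 1963), which motivates Section 5.

### Notation

All norms are Euclidean. In the plane, $J$ is the counterclockwise rotation by $\pi/2$ and $e=(0,1)$. We write $f\lesssim g$ if $f\le Cg$ for a positive constant $C$, and $f\asymp g$ if $f$ equals $g$ times a factor lying between two positive constants.

## 2. Games and dual averaging

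### 2.1. Variational stability

Each of finitely many players has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ and a payoff function $u_i$. The individual gradients $v_i=\nabla_{x_i}u_i$ are assumed continuous, and $v=(v_i)_i$. The game is *smooth* if the payoffs are $C^\infty$ near $\prod_i\mathcal X_i$. A profile $x^*$ is *globally stable* if
$$\operatorname{gap}(x):=\langle v(x),x^*-x\rangle>0\qquad\text{for all profiles }x\ne x^*.$$
Such a profile is the unique Nash equilibrium of the game (MZ, Proposition 2.5).

### 2.2. The learning process

A *regularizer* on a compact convex set $\mathcal X$ is a continuous, $K$-strongly convex function $h\colon\mathcal X\to\mathbb R$. Its choice map is $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. For a profile of players we take $h=\sum_i h_i$. Dual averaging is the recursion
$$X_n=Q(Y_n),\qquad Y_{n+1}=Y_n+\gamma_n\,[v(X_n)+\xi_{n+1}],\tag{DA}$$
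where $\xi_n$ is a martingale difference sequence with bounded conditional variance, relative to a filtration $\mathcal F_n$. Feedback is *perfect* if $\xi_n=0$. Throughout, we assume that
$$\gamma_n>0,\qquad\gamma_n\to0,\qquad\tau_n:=\sum_{k<n}\gamma_k\to\infty .$$

### 2.3. The Fenchel coupling

For $p\in\mathcal X$, let $F(p,y)=h(p)+h^*(y)-\langle y,p\rangle$. We use the following facts (MZ, Propositions 3.2 and 4.3). The map $Q=\nabla h^*$ is $(1/K)$-Lipschitz, and $x=Q(y)$ if and only if $y\in\partial h(x)$. For such $x$ and $y$,
$$F(p,y)=h(p)-h(x)+\langle y,x-p\rangle\ge0,\tag{2.1}$$
$$F(p,y')\le F(p,y)+\langle y'-y,x-p\rangle+\tfrac1{2K}\|y'-y\|^2.\tag{2.2}$$
The function $F(p,\cdot)$ is convex with gradient $Q-p$, and its infimum is $h(p)-h^{**}(p)=0$. *Reciprocity*, which is hypothesis (H3) of MZ, requires that $F(p,y_n)\to0$ whenever $Q(y_n)\to p$.

## 3. Reciprocity and the shape of the action set

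Whether reciprocity holds depends on the action set alone. When it fails, it fails along a continuous path, and this is the property we will need.

**Proposition 3.1.** *Let $h$ be a regularizer on a compact convex set $\mathcal X\subset\mathbb R^d$.*

*a) If $\mathcal X$ is a polytope, reciprocity holds.*

*b) Otherwise, there exist $p\in\mathcal X$ and a continuous path $y(t)$, $t\ge0$, such that $Q(y(t))\to p$ as $t\to\infty$ and $F(p,y(t))\ge4$ for all $t$.*

*Proof.* Let $\Omega=\max h-\min h$. If $x=Q(y)$, then
$$\langle y,x'-x\rangle\le\Omega\qquad\text{for all }x'\in\mathcal X.\tag{3.1}$$

a) Given $p$, there is $\varrho>0$ such that $x'=p+\varrho(x-p)/\|x-p\|$ lies in $\mathcal X$ for every $x\in\mathcal X\setminus\{p\}$. If $\delta=\|x-p\|<\varrho$, then (3.1) gives $\langle y,x-p\rangle\le\Omega\delta/(\varrho-\delta)$. The claim follows from (2.1) and the continuity of $h$.

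b) Working in the affine hull of $\mathcal X$, we may assume that $\mathcal X$ contains a ball with center $o$ and radius $\varrho$. By a theorem of Klee (1959), a convex body is a polytope if all its planar sections through a given interior point are polygons. Hence some planar section $S$ through $o$ has infinitely many extreme points, and they accumulate from one side at some $p\in\partial S$.

Parametrize a short arc of $\partial S$ on that side by $x(t)\neq p$, with $x(t)\to p$. No segment $[p,x(t)]$ lies in $\partial S$. A hyperplane supporting $\mathcal X$ at $x(t)$ misses $o$, so it meets the plane of $S$ in a supporting line of $S$, and this line cannot contain $p$. Therefore
$$\langle\nu,x(t)-p\rangle>0\quad\text{for every unit outer normal $\nu$ to $\mathcal X$ at $x(t)$}.\tag{3.2}$$

For $\eta>0$, let $q=x(t)+\eta(x(t)-o)$, and let $x(t,\eta)$ minimize $h(x)+\|x-q\|^2/(2\eta^2)$ over $\mathcal X$. Put $y(t,\eta)=(q-x(t,\eta))/\eta^2$. This vector is continuous in $(t,\eta)$, and optimality gives $Q(y(t,\eta))=x(t,\eta)$. Comparing the objective with its value at $x(t)$ shows that $x(t,\eta)=x(t)+O(\eta)$, uniformly in $t$. Since $\operatorname{dist}(q,\mathcal X)\ge\eta\varrho$, we also have $\|y(t,\eta)\|\ge\varrho/\eta$.

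If $t_j\to t$ and $\eta_j\to0$, then (3.1) shows that every limit direction of $y(t_j,\eta_j)$ is an outer normal at $x(t)$. By (2.1) and (3.2), it follows that $F(p,y(t,\eta))\to\infty$ as $\eta\to0$, locally uniformly in $t$. We may thus take $y(t)=y(t,\eta(t))$, where $\eta(t)>0$ is continuous, sufficiently small, and tends to $0$. ∎

We next record the two cases in which convergence holds. Part (a) is a standard argument in the style of Bertsekas and Tsitsiklis (2000), and part (b) is Theorem 4.6 of MZ combined with Proposition 3.1.

**Proposition 3.2.** *Let $x^*$ be globally stable. Then $X_n\to x^*$ (a.s.) in each of the following cases:*

*a) $\sum\gamma_n^2<\infty$;*

*b) all action sets are polytopes and feedback is perfect.*

*Proof.* Write $F_n=F(x^*,Y_n)$. Taking expectations in (2.2) and summing gives
$$\sum_{k<n}\gamma_k\,\mathbb E[\operatorname{gap}(X_k)]\le F_1+C\sum_{k<n}\gamma_k^2.\tag{3.3}$$

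In case (a), the series $\sum\gamma_k\operatorname{gap}(X_k)$ and $\sum\gamma_k\xi_{k+1}$ both converge (a.s.). Suppose that $\|X_n-x^*\|\ge2\delta$ infinitely often. Since $Q$ is Lipschitz and $v$ is bounded, there is $T>0$ such that, for all large $n$ of this kind, $\|X_k-x^*\|\ge\delta$ whenever $0\le\tau_k-\tau_n\le T$. Each such window contributes at least a fixed positive amount to the first series, a contradiction.

In case (b), fix $\varepsilon>0$. By reciprocity, there is $c>0$ such that $\operatorname{gap}(X_n)\ge c$ whenever $F_n\ge\varepsilon$. The inequality $F_{n+1}\le F_n-\gamma_n\operatorname{gap}(X_n)+C\gamma_n^2$ then gives $\limsup F_n\le\varepsilon$. We conclude from the bound $F_n\ge\frac K2\|X_n-x^*\|^2$, which follows from strong convexity. ∎

## 4. Convergence with perfect feedback

### 4.1. The dichotomy

The two cases of Proposition 3.2 are the only ones.

**Theorem 4.1.** *Fix a compact convex set $\mathcal X$, a regularizer $h$ on $\mathcal X$, and a step-size $\gamma_n$. Consider games with a globally stable equilibrium $x^*$ in which player $0$ uses $(\mathcal X,h)$, and run (DA) with perfect feedback. The following are equivalent:*

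*a) $\mathcal X$ is a polytope or $\sum\gamma_n^2<\infty$.*

*b) $X_n\to x^*$ from every initial score, in every such game where the other players' action sets are polytopes.*

*c) $X_n\to x^*$ from every initial score, in every such game that is smooth and has five other players, each using the regularizer $x^2/2$ on $[-1,1]$.*

**Corollary 4.2.** *Let $\gamma_n=n^{-\beta}$ with $0<\beta\le1/2$. Then convergence fails in some smooth game with a globally stable equilibrium if one player uses Euclidean projections onto a ball of dimension at least $2$. The same is true if that player uses matrix exponential weights, that is, the negative von Neumann entropy on density matrices of order at least $2$.*

Proposition 3.2 gives (a) ⇒ (b), and (b) ⇒ (c) is trivial. For the rest of this section, assume that $\mathcal X$ is not a polytope and that $\sum\gamma_n^2=\infty$. The symbols $Q$, $F$ and $K$ refer to player $0$, and $p$ is given by Proposition 3.1(b).

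The construction works as follows. Two players form a *clock* $z$, which spirals toward a circle through the origin and steers the score of player $0$. Each lap uses up energy stored in that score. Near the origin, the clock waits while two more players, who form an *oscillator* $\zeta$, replace this energy. The oscillator gains an amount proportional to $\gamma_n^2$ at each step, so the wait is always finite. The fifth player serves to make the stability inequality strict.

### 4.2. The clock

Let $D=\{z\in\mathbb R^2:0<\|z\|<3/2\}$ and $c=(1/4,0)$. Define
$$\delta(z)=\|z-c\|^2-\tfrac1{16},\qquad V(z)=J(z-c)-\delta(z)(z-c).$$
The circle $\mathcal C=\{\delta=0\}$ is a limit cycle of $V$ that passes through $0$. The next two lemmas are proved in Appendix A.

**Lemma 4.3.** *There is a smooth map $\Psi\colon D\to\mathbb R^d$ such that $Q(\Psi(z))\to p$ as $z\to0$, and such that the $C^1$ function $\mathcal E(z)=F(p,\Psi(z))+\|z\|^2/2$ satisfies $\langle\nabla\mathcal E,V\rangle<0$ on $\mathcal C\setminus\{0\}$.*

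**Lemma 4.4.** *For any positive numbers $(\varepsilon_k)_{k\ge0}$, there is a continuous function $\bar\lambda\colon D\to(0,\infty)$ with the following property. Let*
$$z_1=\big(\tfrac{1+\sqrt3}4,0\big),\qquad z_{n+1}=z_n+\alpha_nV(z_n),\qquad0\le\alpha_n\le2\gamma_n\bar\lambda(z_n),$$
*and let $\sigma_n=\sum_{j<n}\alpha_j$. Then:*

*a) $\exp(-\sigma_n)/8\le\|z_n\|<1$ and $\|z_{n+1}-z_n\|\le\alpha_n\le\|z_n\|/2$;*

*b) $\alpha_n\le\varepsilon_k$ whenever $\sigma_n\in[k,k+1)$;*

*c) if $\sigma_n\to\infty$, the limit set of $z_n$ is $\mathcal C$.*

### 4.3. Proof of Theorem 4.1

We write profiles as $(x,z,\zeta,s)\in\mathcal X\times[-1,1]^2\times[-1,1]^2\times[-1,1]$. The equilibrium will be $x^*=(p,0,0,0)$.

**Step 1: a weakly stable field for $z\ne0$.** Put
$$w(z)=\Psi'(z)V(z),\qquad P(x,z)=\langle w(z),x-p\rangle+\langle V(z),z\rangle .$$
The continuous function $\bar P(z)=P(Q(\Psi(z)),z)$ equals $\langle\nabla\mathcal E,V\rangle$, so it is negative on $\mathcal C\setminus\{0\}$. Using partitions of unity, choose smooth functions $\chi,\mu,A$ on $D$ such that:

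- $0\le\chi\le1$, $\chi=1$ on $\mathcal C\setminus\{0\}$, and the support of $\chi$ in $D$ lies in $\{\bar P<0\}$;
- $\mu>0$, and $\bar P\le-2\mu$ on the support of $\chi$;
- $A\ge1$, and $A(z)>P(x,z)$ for all $x\in\mathcal X$.

Let $H\colon\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. Set
$$g(z,\zeta)=H\big(16\|\zeta\|^2/\|z\|^2-1\big),\qquad\varphi=\chi+g .$$
Thus $g=0$ if $\|\zeta\|\le\|z\|/4$, and $g=1$ if $\|\zeta\|\ge\|z\|/2$. For $z\in D$, define a smooth field $W$ by
$$W_x=\varphi\,w,\qquad W_z=\varphi\,V-\chi A\,H(1+P/\mu)\frac z{\|z\|^2},\qquad W_\zeta=J\zeta-gA\frac\zeta{\|\zeta\|^2}.$$
For $x\in\mathcal X$, we have
$$\langle W_x,x-p\rangle+\langle W_z,z\rangle+\langle W_\zeta,\zeta\rangle=\chi\,[P-A\,H(1+P/\mu)]+g\,[P-A].\tag{4.1}$$
Both brackets are negative; for the first, consider $P<0$ and $P\ge0$ separately. Hence (4.1) is nonpositive, and it is negative when $z\in\mathcal C\setminus\{0\}$.

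**Step 2: slowing down.** For $k\ge0$, let $D_k=\{\exp(-k-1)/16\le\|z\|\le1\}$, and let $B_k>0$ bound $\|\Psi''\|$ on $D_k$. Choose a decreasing sequence $t_k>0$ with $\|w\|\,t_k/K\le\mu$ on $D_k$. Put $\varepsilon_k=2^{-k-2}t_k/B_k$, so that
$$\sum_{j\ge k}2B_j\varepsilon_j\le t_k.\tag{4.2}$$
Let $\bar\lambda$ be given by Lemma 4.4, and let $\Gamma=\sup\gamma_n$ and $\kappa=1/(4\Gamma)$. By Lemma A.1, there is a smooth function $\lambda$ on $D$ with
$$0<\lambda\le\min\{\bar\lambda,\ \|z\|^2/(64\Gamma A)\}$$
such that $\lambda W$, extended by zero at $z=0$, is smooth. Define
$$v_x=\lambda W_x,\quad v_z=\lambda W_z,\quad v_\zeta=\lambda W_\zeta-\kappa H(\|\zeta\|^2-\|z\|^2)\,\zeta,\quad v_s=-\kappa s.\tag{4.3}$$
These are the individual gradients of a smooth game. Indeed, $v_x$ does not depend on $x$, so player $0$ can be given a linear payoff. Every other player has a scalar action, and their payoff is obtained by integration.

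**Step 3: a candidate orbit.** Take $z_1$ as in Lemma 4.4, $\zeta_1=(1/2,0)$ and $s_1=1/2$. Set
$$z_{n+1}=z_n+\alpha_nV(z_n),\qquad\zeta_{n+1}=(1-b_n)\zeta_n+\eta_nJ\zeta_n,\qquad s_{n+1}=(1-\kappa\gamma_n)s_n,$$
where $\eta_n=\gamma_n\lambda(z_n)$, $\alpha_n=\eta_n\varphi(z_n,\zeta_n)$, $g_n=g(z_n,\zeta_n)$, and
$$b_n=\eta_ng_nA(z_n)/\|\zeta_n\|^2+\kappa\gamma_nH(\|\zeta_n\|^2-\|z_n\|^2).$$
This is gradient ascent for (4.3) with the second term of $W_z$ omitted.

Lemma 4.4 applies to $z_n$, and clearly $0<s_n\le1/2$. Our choice of $\lambda$ and $\kappa$ gives $\eta_n\le1/64$ and $b_n\le1/2$. Moreover,
$$\|\zeta_{n+1}\|^2=\big[(1-b_n)^2+\eta_n^2\big]\|\zeta_n\|^2.\tag{4.4}$$
If $1/2\le\|\zeta_n\|<1$, then $g_n=1$ and $b_n\ge\eta_n$, so the bracket is at most $1$. It follows that $0<\|\zeta_n\|<1$ for all $n$. Thus none of the five scalar players reaches the boundary, and their scores equal their actions.

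**Step 4: the clock never stops.** Suppose that $\sum\alpha_n<\infty$. By Lemma 4.4(a), $z_n$ stays in a compact subset of $D$. Hence $\eta_n\asymp\gamma_n$ and $\sum\eta_n^2=\infty$.

The first term of $b_n$ is at most $16\eta_ng_nA(z_n)/\|z_n\|^2$, and the second vanishes unless $g_n=1$. Therefore $b_n\lesssim\eta_ng_n\le\alpha_n$, so $b_n$ is summable. The bracket in (4.4) is at least $(1-b_n)^2(1+\eta_n^2)$, which forces $\|\zeta_n\|\to\infty$, a contradiction.

Thus $\sigma_n\to\infty$, and the limit set of $z_n$ is the whole circle $\mathcal C$.

**Step 5: the score of player 0.** Let $d_n=\Psi(z_{n+1})-\Psi(z_n)-\alpha_nw(z_n)$. If $\sigma_n\in[k,k+1)$, the segment $[z_n,z_{n+1}]$ lies in $D_k$, so $\|d_n\|\le B_k\varepsilon_k\alpha_n$. The corresponding $\alpha_n$ add up to at most $2$. By (4.2), we may therefore define
$$y_n=\Psi(z_n)+\sum_{j\ge n}d_j,\qquad x_n=Q(y_n).$$
The difference $y_n-\Psi(z_n)$ tends to $0$, and its norm is at most $t_k$ when $\sigma_n\in[k,k+1)$.

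By construction, $y_{n+1}=y_n+\alpha_nw(z_n)$, which is the update of player $0$. Moreover, whenever $\chi(z_n)>0$,
$$P(x_n,z_n)\le\bar P(z_n)+\|w(z_n)\|\,t_k/K\le-\mu(z_n).$$
So the term omitted in Step 3 vanishes along the orbit. Hence $X_n=(x_n,z_n,\zeta_n,s_n)$ is an orbit of (DA) for the game (4.3), and it does not converge. By Lemma 4.3, we also have
$$x_n\to p\quad\text{along every subsequence on which }z_n\to0.\tag{4.5}$$

**Step 6: strict stability.** Let $Z$ be the closure of $\{X_n\}$, and let $Z'\subset\mathbb R^3$ be the closure of $\{(\|x_n-p\|^2,z_n)\}$. Choose smooth nonnegative functions $M$ and $M'$ whose zero sets are exactly $Z$ and $Z'$.

Add $-M\cdot(z,\zeta,s)$ to the scalar players' gradients. Add $-M'(\|x-p\|^2,z)(x-p)$ to $v_x$; this is the $x$-gradient of $-\frac12\int_0^{\|x-p\|^2}M'(t,z)\,dt$. The new game is smooth and has the same orbit $X_n$.

By (4.1), the field $\lambda W$ makes a nonnegative contribution to the gap, and so does each of the other terms. At any profile other than $x^*$, one of these contributions is positive:

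- If $s\ne0$, it is that of $v_s$.
- If $z=0$ and $\zeta\ne0$, it is that of the second term of $v_\zeta$.
- If $z=0$ and $x\ne p$, it is that of $M'$, by (4.5) and because $z_n\neq0$.
- If $z\ne0$ and the profile is outside $Z$, it is that of $M$.
- If $z\ne0$, $s=0$ and the profile is in $Z$, then it is an accumulation point of $X_n$, since $s_n>0$. Hence $z\in\mathcal C\setminus\{0\}$, and (4.1) is negative.

Thus $x^*$ is globally stable, and (c) fails. ∎

**Remark 4.1.** This does not contradict Theorem 4.6 of MZ, which assumes reciprocity. However, their statement that the Euclidean regularizer satisfies this assumption is valid only on polytopes. On every other action set, the conclusion of that theorem can fail for their Algorithm 1.

## 5. A monotone game with noisy feedback

### 5.1. The critical exponent

The game of Section 4 is tailored to the step-size, and we exhibited only one non-convergent orbit. We now give a fixed game in which failure is almost sure. Two players choose points of the unit disc, with payoffs
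$$u_1=-u_2=\langle x_1-e,J(x_2-e)\rangle-\tfrac1{16}\|x_1-e\|^4+\tfrac1{16}\|x_2-e\|^4.$$
This game is symmetric and strictly monotone, and $(e,e)$ is globally stable.

Both players use the Euclidean projection $Q$, start from the same score, and observe the same error $(\omega_{n+1},0)$, where the $\omega_n$ are independent standard Gaussians. Their common score then satisfies
$$Y_{n+1}=Y_n+\gamma_n[b(Y_n)+(\omega_{n+1},0)],\qquad b(y)=Jz-\tfrac14\|z\|^2z,\quad z=Q(y)-e.\tag{5.1}$$
This is also lazy gradient ascent for a strictly monotone variational inequality in the plane.

**Theorem 5.1.** *Let $\gamma_n=n^{-\beta}$ with $0<\beta\le1$. For every initial score in (5.1),*
$$\mathbb P(Q(Y_n)\to e)=\begin{cases}1&\text{if }\beta>1/4,\\0&\text{if }\beta\le1/4.\end{cases}$$

Without noise, the score travels along nearly parabolic curves. It descends on the left, passes the disc, and escapes upward on the right. The action is close to $e$ far up either branch, but not during the passage. The question is whether the noise can carry an escaping score back to the left branch. In square-root coordinates, the transverse position behaves like a Brownian motion and the height like its integral. The variance available during an escape is of order $\sum\gamma_n^2\tau_n^{-2/3}$, which is infinite exactly when $\beta\le1/4$.

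### 5.2. A first integral

Write $y=(a,r)$ and $z=(z',-\psi)$. On the disc we have $\|z\|^2\le2\psi$ and $|z'|\le1$. Hence the first coordinate of $b$ satisfies
$$b_a=\psi-\tfrac14\|z\|^2z'\ge0.\tag{5.2}$$
For $\|y\|\ge1$, write $y=\|y\|(\sin\vartheta,\cos\vartheta)$. Then $\psi=1-\cos\vartheta$ and $b_r=\sin\vartheta+\psi^2/2$, and the flow $\dot y=b(y)$ reads
$$\frac d{dt}\|y\|=\sin\vartheta-\frac{\psi^2}2,\qquad\dot\vartheta=-\frac{\psi\,(2+\sin\vartheta)}{2\|y\|}.\tag{5.3}$$
In particular, $\frac d{dt}(\|y\|\psi)=-\psi^2$. It follows that the function
$$I(y)=\|y\|^{1/2}\sin(\vartheta/2)\exp\Big(-\int_0^\vartheta\frac{dt}{2+\sin t}\Big),$$
defined for $r>0$, satisfies $\langle\nabla I,b\rangle=0$ when $\|y\|\ge1$.

By homogeneity, $I\asymp a/\sqrt r$, $\|\nabla I\|\lesssim r^{-1/2}$ and $\|\nabla^2I\|\lesssim r^{-3/2}$ on the cone $|a|\le r$. Fix $\theta_0\le1/2$ so small that $\partial_aI\asymp r^{-1/2}$ on the sector
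$$\mathcal S=\{r\ge1,\ |a|\le\theta_0r\}.$$
Write $X_k=Q(Y_k)$ and $I_k=I(Y_k)$. Let $N_k$ be the martingale with increments $\gamma_k\,\partial_aI(Y_k)\,\omega_{k+1}$ when $Y_k\in\mathcal S$, and zero otherwise. Let $t_k$ be its predictable quadratic variation.

If $Y_k\in\mathcal S$ and $\|Y_{k+1}-Y_k\|\le1/10$, then, with absolute constants,
$$I_{k+1}-I_k=N_{k+1}-N_k+O\big(\gamma_k^2(1+\omega_{k+1}^2)\,r_k^{-3/2}\big),\qquad t_{k+1}-t_k\asymp\gamma_k^2/r_k,\tag{5.4}$$
$$r_{k+1}-r_k\asymp\gamma_ka_k/r_k,\qquad r_{k+1}^{3/2}-r_k^{3/2}\asymp\gamma_kI_k.\tag{5.5}$$
The increments of $N$ are conditionally Gaussian. So, for each $n$, we may write $N_k-N_n=B(t_k-t_n)$ on an enlarged probability space, where $B$ is a standard Brownian motion independent of $\mathcal F_n$. Note also that $Y_{k+1}-Y_k\to0$ (a.s.).

### 5.3. Proof of Theorem 5.1 for β ≤ 1/4

Let $\Omega_0=\{X_n\to e\}$. On this event, $r_n>1/2$ eventually and $a_n/r_n\to0$. Thus, for large $n$, each of the conditions $I_n\ge1$ and $a_n\ge1$ implies $Y_n\in\mathcal S$.

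**Step 1: almost surely on $\Omega_0$, $I_n\le1$ infinitely often.** Otherwise, (5.5) gives $r_n^{3/2}\gtrsim\tau_n$. The errors in (5.4) are then summable, because $\sum\gamma_n^2(1+\omega_{n+1}^2)/\tau_n<\infty$ (a.s.). Hence $I_n-N_n$ converges, and $N_n$ is bounded below.

A Brownian motion sampled at times that tend to infinity with bounded gaps is unbounded below. So $t_\infty<\infty$, and $I_n$ converges. Now (5.5) gives $r_n^{3/2}\lesssim\tau_n$. The increments of $t_n$ are then eventually at least a constant times $\gamma_n^2\tau_n^{-2/3}\asymp n^{-(2+4\beta)/3}$. These terms are not summable, a contradiction.

**Step 2: the score returns to the axis at a great height.** Call $n$ *ready* if $Y_n\in\mathcal S$, $|I_n|\le1$ and $r_n\ge c_0\gamma_n^{-2}$. We claim that, for a deterministic $c_0>0$, there are infinitely many ready times almost surely on $\Omega_0$.

By (5.2), $a_k\ge a_1+G_k$, where $G_k=\sum_{j<k}\gamma_j\omega_{j+1}$. By Brownian scaling, the probability that $G_k\ge2\ell^{1/2-\beta}$ for all $k\in[\ell,2\ell]$ is bounded away from zero as $\ell\to\infty$. Kolmogorov's zero-one law then gives
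$$\limsup_{\ell\to\infty}\ \ell^{\beta-1/2}\min_{\ell\le k\le2\ell}G_k\ge2\quad\text{(a.s.)}.$$
So, for infinitely many $\ell$, we have $a_k\ge\ell^{1/2-\beta}$ throughout $[\ell,2\ell]$. For such $\ell$, (5.5) yields
$$r_{2\ell}^2\gtrsim\ell^{3/2-2\beta}\ge\ell^{4\beta}\asymp\gamma_{2\ell}^{-4}.$$

Let $n\ge2\ell$ be the first time with $I_n\le1$, which is finite by Step 1. Since $I_{2\ell}>0$ and the increments of $I_k$ vanish, we have $|I_n|\le1$ for large $\ell$. For $2\ell\le k<n$, the increment of $r_k^{3/2}$ is $\gtrsim\gamma_k$, while that of $\gamma_k^{-3}$ is at most $k^{3\beta-1}\le\gamma_k$. Therefore $r_n^{3/2}\gtrsim\gamma_n^{-3}$, as claimed.

**Step 3: each ready time may lead to an excursion.** For $\theta\in(0,\theta_0]$, let
$$E_n=\{|a_k|>\theta r_k\text{ or }\|Y_k-Y_{k-1}\|>1/10\text{ for some }k>n\}.$$
We show that there are $\theta,p_0>0$ such that $\mathbb P(E_n\mid\mathcal F_n)\ge p_0$ at all sufficiently large ready times. The constants below are chosen in the order $\varepsilon$, $c_1$, $c_2$, $L$, $p_0$, $\theta$.

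Let $R=r_n$. For $m>n$, put
$$T=\sum_{n\le k<m}\gamma_k,\qquad S=\sum_{n\le k<m}\gamma_k^2,\qquad U=\max\{1,\sqrt{S/R}\}.$$
Fix $m$ as the first index for which $TU\ge\varepsilon R^{3/2}$. For large $n$, we then have
$$TU\le3\varepsilon R^{3/2},\qquad c_1U^2\le S/R\le U^2,\qquad U\le\theta\sqrt R.\tag{5.6}$$
The first bound holds because $m>n+1$ and one more term at most doubles $T$ and $S$. The third follows from $S\le T\le3\varepsilon R^{3/2}$, since $R$ is large.

The second bound needs proof only if $S<R$. In that case $T\ge\varepsilon R^{3/2}$, and we use $S\ge T\gamma_m$. If $m\le2n$, readiness gives $\gamma_m\gtrsim R^{-1/2}$, so $S\gtrsim R$. If $m>2n$, then $T\gtrsim m^{1-\beta}\ge\gamma_m^{-3}$, so $S\gtrsim T^{2/3}\gtrsim R$.

Now consider the event
$$\big|B(t)+4U\min\{1,t/(c_2U^2)\}\big|\le U\qquad\text{for }0\le t\le LU^2.\tag{5.7}$$
By scaling, its conditional probability is a positive number $2p_0$ that depends only on $c_2$ and $L$.

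Next, sum the error bounds in (5.4) over those $k\ge n$ for which
$$Y_k\in\mathcal S,\qquad\sqrt{r_k}\ge c_3U/\theta,\qquad t_{k+1}-t_n\le LU^2,\tag{5.8}$$
where $c_3$ is a small absolute constant. These conditions are $\mathcal F_k$-measurable, so the sum has conditional expectation $O(\theta LU)$. If $\theta$ is small, Markov's inequality shows that the sum is at most $U$ with probability at least $1-p_0$.

Suppose that this bound and (5.7) both hold, but that $E_n$ does not. We prove by induction on $k$ that
$$\begin{aligned}&|I_k|\le7U\ \text{ and }\ |r_k^{3/2}-R^{3/2}|\le R^{3/2}/2&&\text{for }n\le k\le m,\\&I_k\le-U&&\text{for }k\ge m.\end{aligned}\tag{5.9}$$
Assume this up to time $k$. The first two conditions of (5.8) hold for $n\le j\le k$. Up to time $m$ they follow from (5.6), and afterwards from $U\le|I_j|\lesssim\theta\sqrt{r_j}$.

For the third condition, the variance accumulated up to time $m$ is $\lesssim S/R\le U^2$. If $k+1\ge m$, it is also at least $c_2U^2$, which fixes $c_2$. For $m\le j\le k$, we have
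$$\gamma_j\le\frac ST\le\frac{U^3}{\varepsilon\sqrt R},\qquad\sqrt{r_j}-\sqrt{r_{j+1}}\gtrsim\frac{\gamma_jU}{r_j}.$$
Consequently, $\sum_{j=m}^k\gamma_j^2/r_j\lesssim U^2/\varepsilon$. This fixes $L$ so that $t_{k+1}-t_n\le LU^2$.

Since $|I_n|\le U$, (5.4) now gives $|I_{k+1}-B(t_{k+1}-t_n)|\le2U$, and (5.7) yields the required bounds on $I_{k+1}$. If $k+1\le m$, then (5.5) gives $|r_{k+1}^{3/2}-R^{3/2}|\lesssim UT\le3\varepsilon R^{3/2}$. This suffices when $\varepsilon$ is a small absolute constant, and the induction is complete.

By (5.5) and (5.9), $r_k^{3/2}$ decreases by $\gtrsim\gamma_k$ at every step after $m$, which is impossible. Hence $\mathbb P(E_n\mid\mathcal F_n)\ge p_0$.

**Conclusion.** The events $E_n$ decrease, so Lévy's zero-one law gives $\mathbb P(E_n\mid\mathcal F_n)\to0$ almost surely outside $\bigcap_nE_n$. In particular, this holds almost surely on $\Omega_0$. Steps 2 and 3 therefore force $\mathbb P(\Omega_0)=0$. ∎

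### 5.4. Proof of Theorem 5.1 for β > 1/4

By Proposition 3.2, we may assume that $\beta\le1/2$. Fix $\theta_1>0$ small compared to $\theta_0$. Call $n$ *$\delta$-outbound* if $r_n\ge1$, $|a_n|\le\theta_1r_n$ and $I_n\ge\delta$.

**Step 1: outbound scores escape.** Start from such a time. As long as $|I_k-I_n|\le\delta/2$ and the steps have length at most $1/10$, the height $r_k$ increases and $a_k/r_k\lesssim I_n/\sqrt{r_n}\lesssim\theta_1$. Thus $Y_k$ stays in $\mathcal S$, and $r_k^{3/2}\gtrsim1+\delta(\tau_k-\tau_n)$. Over this period, the variance and the expected total error in (5.4) are both at most a constant times
$$\sum_{k\ge n}\frac{\gamma_k^2}{(1+\delta(\tau_k-\tau_n))^{2/3}}=O\big(n^{(1-4\beta)/3}\big),$$
as one sees by splitting the sum at $2n$.

By the inequalities of Doob and Markov, the period lasts forever with conditional probability $1-o(1)$. In that case $r_k\to\infty$ while $I_k$ stays bounded, so $X_k\to e$. By Lévy's zero-one law, $X_k\to e$ almost surely on the event that, for some $\delta>0$, there are infinitely many $\delta$-outbound times.

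**Step 2: a non-convergent path is outbound infinitely often.** Dividing (3.3) by $\tau_n$ and using Fatou's lemma gives $\liminf\|X_n-e\|=0$ (a.s.). Also, $b$ is bounded and Lipschitz, the noise is Gaussian, and $\sum\exp(-c/\gamma_n)<\infty$ for all $c>0$. By Benaïm (1999, Propositions 4.1 and 4.4), the flow $\Phi$ of $b$ therefore satisfies
$$\sup_{k:\,0\le\tau_k-\tau_n\le T}\|Y_k-\Phi_{\tau_k-\tau_n}(Y_n)\|\to0\quad\text{for all }T>0\quad\text{(a.s.)}.\tag{5.10}$$

Suppose that $X_n\not\to e$. For small $\varepsilon>0$, there are times $n_j\to\infty$ at which $\|X_{n_j}-e\|\ge\varepsilon$, and after which $\|X_k-e\|$ stays below $\varepsilon$ until it falls below $\varepsilon/2$. In particular, $\|X_{n_j}-e\|\to\varepsilon$. Passing to a subsequence, we have one of two cases.

*Case 1: $\|Y_{n_j}\|\to\infty$.* During the next unit of $\tau$-time, $X_k$ moves by $o(1)$, so $\|X_k-e\|$ remains below $\varepsilon$. By (5.3) and (5.10), the angle $\vartheta$ changes over this window by
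$$-\frac{\psi(2+\sin\vartheta)+o(1)}{2\|Y_{n_j}\|}<0.$$
A negative angle at time $n_j$ would thus give $\|X_k-e\|>\varepsilon$. So the angle is positive and of order $\varepsilon$, and $n_j$ is $1$-outbound for large $j$.

*Case 2: $Y_{n_j}\to y$ with $Q(y)\ne e$.* The orbit $\Phi_t(y)$ never meets the set $\{Q=e\}$, which consists of rest points. Along it, $\frac d{dt}F(e,\Phi_t(y))=-\|z\|^4/4$ and $z$ is Lipschitz in $t$, so $z\to0$.

Inside the disc, $z$ turns at unit angular speed within a half-plane, so each stay lasts at most $\pi$. Outside the disc, a negative angle decreases by (5.3); since $z\to0$, the orbit cannot remain outside with a negative angle forever. Nor can it leave the disc at a negative angle, because $\|y\|$ is decreasing there.

Hence the orbit is eventually outside the disc with a small positive angle. From then on its norm increases and its angle tends to $0$, so it enters the open set $\{r>1,\ 0<a<\theta_1r\}$. By (5.10), $Y_k$ visits a compact subset of this set infinitely often.

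In both cases there are infinitely many $\delta$-outbound times for some $\delta>0$. By Step 1, non-convergence has probability $0$. ∎

## 6. Discussion

On a polytope, the gain of order $\gamma_n^2$ that each step can add to the Fenchel coupling is harmless, because the energy shows up in the actions and is dissipated. On any other action set, it can accumulate in the score and be released later. These releases are rare: by (3.3), the weighted average of the gap still tends to zero. The phenomenon therefore concerns the actual sequence of play, and an ergodic analysis does not detect it.

In both constructions, the equilibrium lies on the boundary, the payoff gradients vanish there, and stability is not strong. Two questions remain open. The first is whether a strictly monotone game can fail to converge under perfect feedback. The second is whether it can do so when the players' errors are independent and nondegenerate.

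## Appendix A. Auxiliary results

**Lemma A.1.** *Let $W$ be smooth on $\mathbb R^m\times D$, and let $\bar\lambda>0$ be continuous on $D$. There is a smooth function $\lambda$ on $D$ with $0<\lambda\le\bar\lambda$ such that $\lambda W$, extended by zero at $z=0$, is smooth.*

*Proof.* Take a locally finite smooth partition of unity $(\pi_j)$ on $D$ with compact supports. Choose $c_j>0$ below the minimum of $\bar\lambda$ on the support of $\pi_j$. Take it so small that all derivatives of $c_j\pi_jW$ of order at most $j$ are bounded by $2^{-j}$ on the ball of radius $j$. Then $\lambda=\sum_jc_j\pi_j$ has the required properties. ∎

*Proof of Lemma 4.3.* Let $f=F(p,\cdot)$ and
$$\ell(z)=3-\langle e,z\rangle/\|z\|-\|z\|^2/2\in(0,4).$$
Since $f$ is convex with Lipschitz gradient, $\|\nabla f\|$ is nonincreasing along the flow $\dot y=-\nabla f(y)$, and $f$ decreases to its infimum $0$. The flow crosses positive levels of $f$ transversally.

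Take the path $y(t)$ of Proposition 3.1(b), and let $\Psi_0(z)$ be the point where the flow from $y(1/\|z\|)$ reaches level $\ell(z)$. Then $\Psi_0$ is continuous and $f\circ\Psi_0=\ell$. As $z\to0$,
$$\|Q(\Psi_0(z))-p\|\le\|Q(y(1/\|z\|))-p\|\to0.$$

We now regularize this map. Choose a smooth field $\nu(z)$ with $\|\nu\|\le1$, and a continuous function $\epsilon(z)\in(0,\|z\|]$, such that $\langle\nabla f(y),\nu(z)\rangle>0$ whenever $\|y-\Psi_0(z)\|\le2\epsilon(z)$. Let $\Psi_1$ be smooth, within $\epsilon$ of $\Psi_0$, and so close to it that
$$f(\Psi_1-\epsilon\nu)<\ell<f(\Psi_1+\epsilon\nu).$$
There is a unique $\rho(z)\in(-\epsilon(z),\epsilon(z))$ with $f(\Psi_1+\rho\nu)=\ell$, and it is $C^1$ by the implicit function theorem. The map $\Psi_2=\Psi_1+\rho\nu$ is within $2\|z\|$ of $\Psi_0$, and
$$f(\Psi_2(z))+\|z\|^2/2=3-\langle e,z\rangle/\|z\|.$$

On $\mathcal C\setminus\{0\}$, write $z=c+\frac14(\cos\phi,\sin\phi)$ with $|\phi|<\pi$. Then $V=\partial z/\partial\phi$, and the right-hand side equals $3-\sin(\phi/2)$, whose derivative is negative. Thus $\Psi_2$ satisfies
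$$\langle\nabla f(\Psi_2),\Psi_2'V\rangle+\langle z,V\rangle<0\quad\text{on }\mathcal C\setminus\{0\}.$$
This condition is open in the Whitney $C^1$ topology on $D$, in which smooth maps are dense (Hirsch, 1976, Chapter 2). Any sufficiently close smooth $\Psi$ with $\|\Psi-\Psi_2\|\le\|z\|$ proves the lemma. ∎

*Proof of Lemma 4.4.* Let $\Gamma=\sup\gamma_n$. We first require that $\bar\lambda\le1/2$ and $2\Gamma\bar\lambda\le\min\{1/32,\|z\|/2\}$. Then
$$\alpha_n\le\min\{\gamma_n,\ 1/32,\ \|z_n\|/2\}.$$
With $\delta_n=\delta(z_n)$, we have $\delta_1=1/8$ and
$$\delta_{n+1}+\tfrac1{16}=\big(\delta_n+\tfrac1{16}\big)\big[(1-\alpha_n\delta_n)^2+\alpha_n^2\big].$$
As long as $0<\delta_n\le1/8$, this gives
$$(1-\alpha_n/2)\,\delta_n\le\delta_{n+1}\le(1-\alpha_n/8)\,\delta_n+\alpha_n^2/4.\tag{A.1}$$
By induction, $\exp(-\sigma_n)/8\le\delta_n\le1/8$. On the annulus $0<\delta\le1/8$, we have $\delta(z)\le\|z\|<1$ and $\|V\|\le1$. This proves (a).

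For $m\le n$, (A.1) also gives
$$\delta_n\le\exp(-(\sigma_n-\sigma_m)/8)+2\sup_{j\ge m}\gamma_j.$$
Take the first $m$ with $\sigma_m\ge\sigma_n/2$, and note that $m\ge\sigma_m$. We obtain $\delta_n+\alpha_n\le\Delta(\sigma_n)$, where $\Delta>0$ is nonincreasing, tends to $0$, and depends only on the sequence $\gamma_n$.

At step $n$, the polar angle of $z_n-c$ increases by $\arctan(\alpha_n/(1-\alpha_n\delta_n))$, which lies in $[\alpha_n/2,2\alpha_n]$. Together with the previous bound, this proves (c).

For (b), suppose that $\sigma_n\ge k\ge15$. Between the first time at which $\sigma\ge k-14$ and time $n$, the angle increases by more than $2\pi$. So there is $m<n$ with $\sigma_m\ge k-14$ at which the angle is within $2\alpha_m$ of $\pi$, modulo $2\pi$. At that time,
$$\|z_m\|\le2\delta_m+\alpha_m\le\varrho_k:=2\Delta(k-14).$$
Choose $k_0\ge15$ such that $4\varrho_k<\|z_1\|$ for $k\ge k_0$, and choose $n_k$ such that $\gamma_j\le\varepsilon_k$ for $j\ge n_k$. We further require that
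$$2\Gamma\bar\lambda\le\min_{k<k_0}\varepsilon_k\ \text{ on }D,\qquad2\Gamma\bar\lambda\le\varrho_k/n_k\ \text{ on }\{\|z\|\le4\varrho_k\}\ \text{ for all }k\ge k_0.$$
Since $\varrho_k\to0$, these constraints are locally finite on $D$, so some positive continuous $\bar\lambda$ satisfies them. The first one gives (b) for $k<k_0$.

For $k\ge k_0$, recall that a step can at most halve $\|z\|$. To reach $\{\|z\|\le\varrho_k\}$, the orbit must therefore cover a distance of at least $\varrho_k$ by steps that start in $\{\|z\|\le4\varrho_k\}$. Each such step has length at most $\varrho_k/n_k$. Hence $n>m\ge n_k$, and $\alpha_n\le\gamma_n\le\varepsilon_k$. ∎
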